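\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=27mm]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\Sl}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}

\title{Limits of local minimizers for point clouds\\ with the nearest neighbor entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To minimize the sum of the negative entropy and a potential by moving $N$ particles, one often replaces the entropy with its $k$-nearest neighbor estimator. We ask which measures are limits of local minimizers of the resulting energy. In dimension one, only the Gibbs measure is. In every dimension $d\ge2$ the answer is very different. On suitable flat tori with a slowly varying potential, a slowly varying density is such a limit if and only if it satisfies the first- and second-order optimality conditions with respect to translations. In particular, for the entropy alone, every slowly varying density is a limit. It is approximated by exponentially many local minimizers, each of which is stable under displacements by a fixed fraction of the particle spacing. For the quadratic potential in the plane, whose Gibbs measure is Gaussian, we construct local minimizers that converge to measures on annuli. These states trap both the gradient flow and the accelerated gradient flow of the particles.
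\end{abstract}

\tableofcontents

\section{Introduction}

Let $\kappa>0$, let $V$ be a smooth function on $\R^d$ or on a flat torus, and let $\U(\mu)=\int\rho\log\rho$ be the negative entropy of a probability measure $\mu$ with density $\rho$. This paper concerns particle methods for the problem
\begin{align}
\text{minimize}\quad \F(\mu):=\kappa\,\U(\mu)+\int V\dd\mu .
\label{eq:problem}
\end{align}
Its solution is the Gibbs measure $\mu_*$, with density $\rho_*\propto e^{-V/\kappa}$. This is also the only stationary probability measure of the gradient flow of $\F$, which is the Fokker--Planck equation
\begin{align}
\partial_t\mu=\kappa\Delta\mu+\dv(\mu\nabla V).
\label{eq:FP}
\end{align}

Since $\U$ is infinite at empirical measures, a particle method needs a substitute for it. A standard choice is the $k$-nearest neighbor estimator \cite{KL}, \cite[Remark 9.12]{PC}. Tanaka \cite{Tanaka} proposed an accelerated gradient method based on transport maps and tested it with this substitute for $d=2$ and $V(x)=\|x\|^2/2$. His convergence theorems, which assume transport convexity and transport smoothness, do not cover that experiment. He lists its explanation and the analysis of fully discretized flows as future work.

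Before asking how fast such a method converges, one should know where it can stop. We therefore ask the following question.
\begin{quote}
Which probability measures are limits, as the number of particles grows, of local minimizers of the discretized energy?
\end{quote}
One might expect that different local minimizers differ only in the microscopic arrangement of the particles, so that all of them approximate $\mu_*$. We show that this is true for $d=1$ and false for every $d\ge2$.

\subsection{Related work}

Carrillo, Patacchini, Sternberg, and Wolansky \cite{CPSW} discretize internal energies by non-overlapping balls centered at the particles. For the entropy this gives the nearest neighbor estimator up to a constant. In dimension one they prove that the particle gradient flow with well-prepared initial data converges to the continuum flow, by the method of $\Gamma$-convergence of gradient flows \cite{SS}. A numerical study is given in \cite{CHPW}. See \cite{MS} for a recent use of that method for hypersingular interactions. In general dimensions, Hardin, Saff, and Vlasiuk \cite{HSV} determine the $\Gamma$-limit of $k$-nearest neighbor Riesz energies and the limit of their \emph{global} minimizers. Our subject is local minimizers, which $\Gamma$-convergence does not control.

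At the continuum level, the entropy is not transport convex \cite{DFN}. Accelerated rates for \eqref{eq:problem} have been obtained by treating it with proximal steps \cite{Nylof,Ushiyama}. Those results do not concern the nearest neighbor estimator.

Our constructions borrow three ideas from the study of packings and crystals. The first is that a positive equilibrium stress and infinitesimal rigidity together imply jamming \cite{RW,Connelly}. The second is that a crystal of hard spheres can remain jammed after isolated spheres are removed \cite{STS}. The third is the conformal crystal, a conformal image of a planar lattice \cite{RP}. Unlike hard spheres, our particles have no prescribed size, and each must carry the same total stress. The main difficulty is to satisfy this constraint in a crystal whose density varies.

\subsection{Contribution}

\begin{itemize}
\item We give a necessary condition for limits of local minimizers. For $d=1$ it singles out $\mu_*$ (Proposition~\ref{prop:nec}).
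\item On a family of flat tori in every dimension $d\ge2$, we determine exactly which slowly varying densities are such limits (Theorem~\ref{thm:torus}). The only obstructions come from translating the whole point cloud.
\item For the functional in the experiment of \cite[Section 6.2]{Tanaka}, we construct local minimizers whose limits vanish near the mode of the Gaussian (Theorem~\ref{thm:ring}).
\item We deduce that the particle gradient flow need not converge to \eqref{eq:FP} when $d\ge2$ (Corollary~\ref{cor:flow}). In the plane this happens even for initial data with asymptotically optimal discrete entropy (Proposition~\ref{prop:prepared}).
\end{itemize}

\subsection{Organization of this paper}

Section~\ref{sec:prelim} defines the discrete energy. Section~\ref{sec:limits} states the results on local minimizers, and Section~\ref{sec:flows} gives their consequences for the flows. Section~\ref{sec:concl} lists open problems. The proofs are collected in Appendix~\ref{sec:proofs}.

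\section{Mathematical preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product. For a square matrix $A$, we put $\sym A=(A+A^\top)/2$. The smallest eigenvalue of a symmetric matrix is denoted by $\lambda_{\min}$. The space $\Omega$ is either $\R^d$ or a flat torus. On a torus, integrals and densities refer to the normalized Lebesgue measure.

A point cloud is an element $X=(x_1,\dots,x_N)$ of $\Omega^N$. A sequence of point clouds \emph{converges to} a probability measure $\mu$ if $N\to\infty$ along the sequence and $N^{-1}\sum_i\delta_{x_i}\to\mu$ weakly.

\subsection{Energy of a point cloud}

Fix an integer $k\ge1$. Let $r_{i,k}(X)$ be the $k$-th smallest of the distances from $x_i$ to the points $x_j$ with $j\ne i$. We define
\begin{align}
\U_{N,k}(X)&:=-\frac1N\sum_{i=1}^N\log\Big(\frac Nk\,r_{i,k}(X)^d\Big),\\
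\F_{N,k}(X)&:=\kappa\,\U_{N,k}(X)+\frac1N\sum_{i=1}^NV(x_i).
\end{align}
The usual estimator differs from $\U_{N,k}$ by an additive constant, which affects neither minimizers nor flows. We omit the index $k$ when $k=1$. Local minimizers are required to have finite energy.

\begin{dfn}
A probability measure $\mu$ is a \emph{limit of local minimizers} if some sequence of local minimizers of $\F_{N,k}$, with $k$, $\kappa$, and $V$ fixed, converges to $\mu$.
\end{dfn}

\section{Limits of local minimizers}
\label{sec:limits}

\subsection{A necessary condition}

\begin{prop}
\label{prop:nec}
If $\mu$ is a limit of local minimizers, then
\begin{align}
\kappa d\int\lambda_{\min}(\sym\nabla v)\dd\mu\le\int\ip{\nabla V}{v}\dd\mu
\label{eq:nec}
\end{align}
for every smooth vector field $v$ with compact support. If $d=1$, then $\mu=\mu_*$.
\end{prop}

The Gibbs measure is characterized by the identity $\kappa\int\dv v\dd\mu=\int\ip{\nabla V}{v}\dd\mu$. In \eqref{eq:nec}, the mean of the eigenvalues of $\sym\nabla v$ is replaced with the smallest one. This leaves room for a point cloud that resists shear like a solid. The next two theorems show that such clouds exist.

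\subsection{Characterization on flat tori}

Let $d\ge2$. Take $\alpha_1,\dots,\alpha_d\in\R^d$ with $\ip{\alpha_i}{\alpha_j}=1+\delta_{ij}$, and let $\Lambda$ be the lattice they generate. This is the root lattice $A_d$. We consider $\T=\R^d/\Gamma$, where $\Gamma$ is any sublattice of $\Lambda$ of finite index. Examples are the hexagonal torus for $d=2$ and the cubic torus for $d=3$. Up to scaling, these tori are dense among all flat tori.

\begin{thm}[Limits on a torus]
\label{thm:torus}
There is $\varepsilon>0$, depending only on $\Gamma$, with the following property. Let $k\ge1$ and $\kappa>0$. Let $V$ be a smooth function on $\T$, and let $\rho$ be a positive Lipschitz probability density on $\T$, such that
\begin{align}
\|\nabla V\|_\infty\le\varepsilon\kappa,\qquad\|\nabla\log\rho\|_\infty\le\varepsilon .
\label{eq:slow}
\end{align}
Then $\rho$ is a limit of local minimizers if and only if
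\begin{align}
\int\rho\,\nabla V=0\qquad\text{and}\qquad\int\rho\,\nabla^2V\ \text{ is positive semidefinite}.
\label{eq:transl}
\end{align}
Moreover, under \eqref{eq:transl} there are $c>0$ and, along a sequence $N\to\infty$, sets $\mathcal X_N\subset\T^N$ with the following properties.
\begin{enumerate}
\item[(i)] Every sequence chosen from the sets $\mathcal X_N$ converges to $\rho$.
\item[(ii)] Each $X\in\mathcal X_N$ minimizes $\F_{N,k}$ among all clouds obtained from $X$ by moving each particle by at most $cN^{-1/d}$.
\item[(iii)] $\mathcal X_N$ contains at least $e^{cN}$ clouds that are distinct up to translation and relabeling.
\end{enumerate}
\end{thm}

The first condition in \eqref{eq:slow} says that $\rho_*$ satisfies the second one. Translations do not change $\U_{N,k}$, so \eqref{eq:transl} would be necessary even without the entropy term. Thus, within the class \eqref{eq:slow}, the entropy term imposes no condition on the limit. For $V=0$, every density in this class is a limit.

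Some restriction on $\rho$ is needed. For example, let $V=0$ and take $v(x)=x$ near the origin. Then \eqref{eq:nec} excludes all densities sufficiently concentrated there.

\subsection{The quadratic potential in the plane}

Let $\Omega=\R^2$ and $V(x)=\|x\|^2/2$, so that $\mu_*$ is the centered Gaussian measure with covariance $\kappa I$. For $K>1$, let $\mu_K$ have the density
\begin{align}
\rho_K(x)=\frac{1}{2\pi\|x\|^2\log K}\quad\text{on}\quad a_K\le\|x\|\le Ka_K,
\qquad a_K^2:=\frac{4\kappa\log K}{K^2-1},
\end{align}
and zero elsewhere. Let $\mu_1$ be the uniform measure on the circle $\|x\|^2=2\kappa$.

\begin{thm}[Annular limits]
\label{thm:ring}
For all $k\ge1$, $\kappa>0$, and $K\in[1,6]$, the measure $\mu_K$ is a limit of local minimizers. For $k=1$ these can be chosen to be strict local minimizers up to rotation about the origin.
\end{thm}

Each $\mu_K$ has the same mean and covariance as $\mu_*$. Hence monitoring these moments does not detect the failure.

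For $K>1$ and $k=1$, the clouds in the proof of Theorem~\ref{thm:ring} are optimal discretizations of their limit in the following sense.

\begin{prop}
\label{prop:prepared}
Let $K\in(1,6]$. Every sequence of clouds $X^N$ that lies in a fixed bounded set and converges to $\mu_K$ satisfies
\begin{align}
\liminf_{N\to\infty}\U_N(X^N)\ge\U(\mu_K)+\log\frac{\sqrt3}{2}.
\label{eq:liminf}
\end{align}
For the local minimizers constructed in Theorem~\ref{thm:ring}, $\U_N$ converges to the right-hand side.
\end{prop}

\section{Consequences for the gradient flows}
\label{sec:flows}

Let $k=1$. Near each of the clouds that we construct, $\F_N$ is the maximum of finitely many smooth functions. Its subdifferential $\partial\F_N$ is the convex hull of the gradients of the active ones. The particle gradient flow is
\begin{align}
\dot X\in-N\,\partial\F_N(X).
\label{eq:GF}
\end{align}
The particle form of the accelerated flow in \cite[Section 3.2]{Tanaka}, with a parameter $p\ge2$, is
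\begin{align}
\dot X=\frac pt\,(Y-X),\qquad\dot Y\in-p\,t^{p-1}N\,\partial\F_N(X),\qquad Y(0)=X(0).
\label{eq:AF}
\end{align}
Solutions are locally Lipschitz curves that satisfy these relations almost everywhere. On a torus we lift them to $\R^d$.

\begin{cor}
\label{cor:flow}
Consider one of the following cases.
\begin{enumerate}
\item[(a)] $\Omega=\T$, $V=0$, and $\mu$ has any density satisfying \eqref{eq:slow}.
\item[(b)] $\Omega=\R^2$, $V(x)=\|x\|^2/2$, and $\mu=\mu_K$ with $K\in[1,6]$.
\end{enumerate}
Along a sequence $N\to\infty$, there are nonempty open sets $O_N\subset\Omega^N$ with the following property. If $X^N(\cdot)$ solves \eqref{eq:GF} or \eqref{eq:AF} and $X^N(0)\in O_N$, then $X^N(t_N)$ converges to $\mu$ for every choice of times $t_N\ge0$.
\end{cor}

If $\mu\ne\mu_*$, neither flow approaches the solution of \eqref{eq:problem}, however long it runs and however many particles it uses. Moreover, the limit of \eqref{eq:GF} is then a constant curve, which does not solve \eqref{eq:FP}. By Proposition~\ref{prop:prepared}, requiring the initial clouds to form a recovery sequence, as in \cite{SS}, does not restore convergence.

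\section{Concluding remarks and topics for future work}
\label{sec:concl}

The entropy responds only to changes of volume. Its nearest neighbor estimator also responds to changes of shape when $d\ge2$, and the resulting shear stress can balance a macroscopic force. A convergence theory for the experiment in \cite[Section 6.2]{Tanaka} must therefore use more than the limit distribution and limit energy of the initial particles.

Several questions remain. We have not determined all limits of local minimizers outside the class \eqref{eq:slow}, and our examples for $d\ge3$ are on tori only. We also make no claim about independently sampled initial particles, since the sets $O_N$ may have very small probability. Finally, an iteration with a fixed step size can leave a well that traps the continuous flow. It would be useful to know whether the resulting oscillations restore convergence to $\mu_*$.

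\appendix
\section{Proofs}
\label{sec:proofs}

When the particles have velocities $u_i$, the derivative of $\log\|x_i-x_j\|$ is the \emph{strain}
\[
e_{ij}:=\frac{\ip{u_i-u_j}{x_i-x_j}}{\|x_i-x_j\|^2}.
\]

\subsection{Proof of the necessary condition}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Let $X$ be a local minimizer, and move each $x_i$ to $x_i+hv(x_i)$. Along some sequence $h\downarrow0$, each $r_{i,k}$ is attained by a fixed particle $j(i)$, and on a torus by a fixed lift of it. Local minimality gives
\[
\frac{\kappa d}{N}\sum_ie_{i\,j(i)}\le\frac1N\sum_i\ip{\nabla V(x_i)}{v(x_i)} .
\]
By Taylor's theorem, $e_{i\,j(i)}\ge\lambda_{\min}(\sym\nabla v(x_i))-C_v\min\{1,r_{i,k}\}$. A set of diameter at most $\delta$ contains at most $k$ particles with $r_{i,k}>\delta$. A convergent sequence of empirical measures is tight, so along it $N^{-1}\sum_i\min\{1,r_{i,k}\}\to0$. This proves \eqref{eq:nec}.

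For $d=1$, applying \eqref{eq:nec} to $\pm v$ gives $\kappa\mu'+V'\mu=0$ in the sense of distributions. Hence $e^{V/\kappa}\mu$ is constant.
\end{proof}

\subsection{Reduction to $k=1$}

\begin{lem}
\label{lem:k}
Suppose that $X$ minimizes $\F_N$ under displacements of each particle by at most $\delta$, where $4\delta<\min_ir_i(X)$. Then the cloud consisting of $k$ copies of $X$ minimizes $\F_{kN,k}$ under such displacements.
\end{lem}

\begin{proof}
Write a displaced cloud as $Y=(Y^1,\dots,Y^k)$, where each $Y^a$ is a displacement of $X$. The particle $y_i^a$ has $k-1$ other copies within distance $2\delta<r_i(Y^a)$. Thus its $k$-th neighbor in $Y$ is within distance $r_i(Y^a)$. It follows that
\[
\F_{kN,k}(Y)\ge\frac1k\sum_{a=1}^k\F_N(Y^a)\ge\F_N(X)=\F_{kN,k}(X,\dots,X).\qedhere
\]
\end{proof}

Copying does not change the empirical measure. We may therefore take $k=1$ in all constructions below.

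\subsection{Proofs about flat tori}

We remove isolated points from a fine copy of $\Lambda$, at a frequency that produces the density $\rho$. Until Section~\ref{sec:finish}, $\rho$ is smooth and \eqref{eq:slow} holds.

We first choose a large integer $M$ divisible by $8$, then a small $\varepsilon$, and finally let $n\to\infty$ through multiples of $2M$. Constants denoted by $C$ depend only on $\Gamma$. In particular, they do not depend on $M$ or $\varepsilon$. Constants implicit in $O(\cdot)$ may also depend on $M$, $\rho$, $V$, and $\kappa$, but on nothing else.

\subsubsection{Crystals with vacancies}

The shortest nonzero vectors of $\Lambda$ are the roots
\[
\Rt=\{\pm\alpha_i\}\cup\{\alpha_i-\alpha_j:i\ne j\},
\]
which have length $\sqrt2$. They can be identified with the differences of two distinct coordinate vectors in $\R^{d+1}$. This gives the following facts.
\begin{enumerate}
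\item[(R1)] The matrices $\alpha\alpha^\top$, one for each pair $\pm\alpha$, form a basis of the symmetric matrices. The mean of $\alpha\alpha^\top/2$ over $\Rt$ is $I/d$.
\item[(R2)] Write $\beta\sim\alpha$ if $\ip\alpha\beta=1$, in which case $\beta-\alpha$ is a root. Each root $\alpha$ has $2(d-1)$ such roots $\beta$, and their sum is $(d-1)\alpha$.
\end{enumerate}
Coordinates and boxes in $\Lambda$ will refer to the basis $\alpha_1,\dots,\alpha_d$.

Let $L_n=\Lambda/n\Gamma$. For a function $f$ on $L_n$, put $D_if(x)=f(x+\alpha_i)-f(x)$ and $Df=(D_if)_i$. The norms $\|\cdot\|_p$ are unnormalized $\ell^p$ norms over all indices. We call the elements of $M\Lambda/n\Gamma$ \emph{coarse sites}. The cells $Q_z=z+[-M/2,M/2)^d$ of the coarse sites partition $L_n$. We write $\bar f_z$ for the mean of $f$ over $Q_z$.

Let $\theta$ be the multiple of $\rho$ with $\max\theta=1-M^{-d}/4$, and put $m=1-\theta$. If $\varepsilon$ is small, then
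\begin{align}
1/4\le M^dm<1/2 .
\label{eq:m}
\end{align}
The coarse sites split into cycles $z_1,\dots,z_\ell$ with $z_{j+1}=z_j+M\alpha_1$. Here $\ell$ is a multiple of $n/M$, and hence even. A set $Z$ of coarse sites is \emph{balanced} if on each cycle
\begin{align}
\Big|\sum_{i\le j}\big(1_Z(z_i)-M^dm(z_i/n)\big)\Big|\le2\qquad(1\le j\le\ell).
\label{eq:balanced}
\end{align}
One such set is obtained by selecting $z_j$ whenever the integer part of $\sum_{i\le j}M^dm(z_i/n)$ increases. For this set, the sums in \eqref{eq:balanced} have modulus less than $1$. By \eqref{eq:m}, each pair $\{z_{2j-1},z_{2j}\}$ contains at most one selected site. Moving any of the selected sites within their pairs preserves \eqref{eq:balanced}. For large $n$, we thus have at least $e^{c_1n^d}$ balanced sets of the same cardinality, with $c_1>0$ independent of $n$.

For a balanced set $Z$ of vacancies, put $S=L_n\setminus Z$ and $N=|S|$. Our clouds are
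\[
X^t:=(x/n+t)_{x\in S},\qquad t\in\R^d .
\]
All their nearest neighbor distances equal $\sqrt2/n$.

\begin{lem}
\label{lem:avg}
For every balanced $Z$ and every $f:L_n\to\R$,
\begin{align}
\Big|\sum_{z\in Z}\bar f_z-\sum_{x\in L_n}m(x/n)f(x)\Big|&\le\frac4M\|Df\|_1+O(n^{-1})\|f\|_1,
\label{eq:avg1}\\
\Big|\sum_{x\in S}f(x)-\sum_{x\in L_n}\theta(x/n)f(x)\Big|&\le2\|Df\|_1+O(n^{-1})\|f\|_1 .
\label{eq:avg2}
\end{align}
\end{lem}

\begin{proof}
Up to $O(n^{-1})\|f\|_1$, the second sum in \eqref{eq:avg1} is the sum of $M^dm(z/n)\bar f_z$ over all coarse sites. On each cycle, summation by parts and \eqref{eq:balanced} bound the remaining difference by
\[
2\sum_{j<\ell}|\bar f_{z_{j+1}}-\bar f_{z_j}|+2|\bar f_{z_\ell}|
\le4\sum_{j<\ell}|\bar f_{z_{j+1}}-\bar f_{z_j}|+\frac2\ell\sum_j|\bar f_{z_j}| .
\]
We have $\sum_z|\bar f_{z+M\alpha_1}-\bar f_z|\le M^{1-d}\|D_1f\|_1$, and $d\ge2$. This proves \eqref{eq:avg1}. Inequality \eqref{eq:avg2} follows because $\sum_z|f(z)-\bar f_z|\le\|Df\|_1$.
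\end{proof}

Applying \eqref{eq:avg2} to smooth functions of $x/n$ shows that $X^0$ converges to $\rho$, uniformly in $Z$.

\subsubsection{A discrete Korn inequality}

A \emph{bond} is a pair $(x,\alpha)\in L_n\times\Rt$. It is \emph{present} if both $x$ and $x+\alpha$ belong to $S$. For a vector field $u$ and a scalar field $\lambda$, define
\[
e_{x,\alpha}:=\tfrac12\ip{u(x+\alpha)-u(x)}{\alpha},\qquad s_{x,\alpha}:=e_{x,\alpha}-\lambda_x .
\]
Since $e_{x,\alpha}=e_{x+\alpha,-\alpha}$, we have
\begin{align}
\lambda_{x+\alpha}-\lambda_x=s_{x,\alpha}-s_{x+\alpha,-\alpha}.
\label{eq:dlambda}
\end{align}
We write $\|s\|_{p,S}$ for the norm over present bonds and $\|s\|_p$ for the norm over all bonds.

\begin{lem}
\label{lem:korn}
Any $u:S\to\R^d$ and $\lambda:S\to\R$ have extensions to $L_n$ such that
\begin{align}
\|s\|_p+\|D\lambda\|_p&\le C\|s\|_{p,S}\qquad(1\le p\le2),
\label{eq:ext}\\
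\|Du\|_p+\|\lambda\|_p&\le C_p\|s\|_{p,S}\qquad(1<p\le2),
\label{eq:korn}
\end{align}
where $C_p$ depends only on $p$ and $\Gamma$.
\end{lem}

\begin{proof}
Put $G_{ij}=\ip{D_iu}{\alpha_j}$ and $B_{ij}=G_{ij}+G_{ji}$. Direct expansion gives
\begin{gather}
B_{ii}(x)=4e_{x,\alpha_i},\qquad
B_{ij}(x)=2\big(e_{x,\alpha_i}+e_{x,\alpha_j}-e_{x+\alpha_j,\alpha_i-\alpha_j}\big)\quad(i\ne j),
\label{eq:B}\\
2D_iG_{jl}=D_iB_{jl}+D_jB_{il}-D_lB_{ij}.
\label{eq:DG}
\end{gather}

\emph{Extension.} The boxes $z+[-3,3]^d$ with $z\in Z$ are disjoint. Consider one of them, with $z=0$. We claim that if $s$ vanishes on its present bonds, then $u(0)$ and $\lambda_0$ can be chosen so that $s$ vanishes on all its bonds.

By \eqref{eq:dlambda}, $\lambda$ is constant on the punctured box. Subtracting $\lambda x$ from $u$, we may assume $\lambda=0$. Assign any value to $u(0)$. By \eqref{eq:B}, $B=0$ on $[-3,2]^d\setminus[-1,0]^d$. By \eqref{eq:DG}, $G$ is then a constant skew-symmetric matrix on the shell
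\[
H=[-3,1]^d\setminus[-2,0]^d,
\]
which is connected because $d\ge2$. After subtracting an infinitesimal rigid motion, we have $u=0$ on $H$. Let $x\in[-2,0]^d\setminus\{0\}$. For each $i$, one of the two segments from $x$ to $H$ in the directions $\pm\alpha_i$ avoids $0$, and $\ip{u}{\alpha_i}$ is constant along it. Hence $u(x)=0$. All roots lie in $[-1,1]^d$, so the choice $u(0)=0$, $\lambda_0=0$ proves the claim.

Now consider the minimum over $(u(0),\lambda_0)$ of the sum of $|s|$ over all bonds of the box. It is a seminorm of the data on the punctured box. By the claim, it vanishes whenever the sum over the present bonds does. The space of data has finite dimension, so it is at most $C$ times the latter sum. Extending in this way at each vacancy and using \eqref{eq:dlambda}, we obtain \eqref{eq:ext}.

\emph{Korn's inequality.} For $1<p<\infty$, a Lipschitz vector field $v$ on $\R^d/n\Gamma$ satisfies
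\begin{align}
\|\nabla v\|_{L^p}\le C_p\Big\|\sym\nabla v-\frac{\dv v}{d}I\Big\|_{L^p}.
\label{eq:contkorn}
\end{align}
Indeed, the symbol $a\mapsto\sym(a\xi^\top)-\ip a\xi I/d$ is injective for real $\xi\ne0$ when $d\ge2$. Thus $\nabla v$ is obtained from the field on the right by a Fourier multiplier that is smooth off the origin and homogeneous of degree zero. Such multipliers are bounded on $L^p$ of a torus \cite[Chapters VI and VII]{SW}. The constant is independent of $n$ by scaling.

Let $A(x)$ be the linear map $\alpha_i\mapsto D_iu(x)$. Let $s^*(x)$ be the sum of $|s|$ over the bonds within a sufficiently large distance of $x$, depending only on $d$. By \eqref{eq:dlambda} and \eqref{eq:B}, both $\sym A(x)-\lambda_xI$ and $DB(x)$ are bounded by $Cs^*(x)$. By \eqref{eq:DG}, so are the second differences of $u$ at the vertices of $x+[0,1]^d$. Hence the multilinear interpolant $v$ of $u$ satisfies $\|\nabla v-A(x)\|\le Cs^*(x)$ on that cell. Applying \eqref{eq:contkorn} to $v$ gives $\|A\|_p+\|\lambda\|_p\le C_p\|s^*\|_p$. Together with \eqref{eq:ext}, this proves \eqref{eq:korn}.
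\end{proof}

\subsubsection{Stability of the crystals}

\begin{prop}
\label{prop:stable}
The numbers $M$ and $\varepsilon$ can be chosen, depending only on $\Gamma$, so that the following holds with some $c_0=c_0(\Gamma,V,\kappa)>0$. For all sufficiently large $n$, all balanced $Z$, and all $t\in\R^d$,
\[
\F_N(X^t+u/n)>\F_N(X^t)\qquad\text{whenever}\quad\sum_{x\in S}u(x)=0,\quad0<\max_{S}\|u\|\le c_0 .
\]
\end{prop}

\begin{proof}
For $x\in S$, let $\lambda_x$ be the minimum of $e_{x,\alpha}$ over the present bonds at $x$. Then $s\ge0$ on present bonds. Put $\Sl=\|s\|_{1,S}$, and extend $u$ and $\lambda$ by Lemma~\ref{lem:korn}.

Use \eqref{eq:korn} with $d(1-1/p)=1/2$, together with H\"older's inequality and $\|s\|_{p,S}\le\Sl$. The discrete Poincar\'e inequality $\|u\|_1\le Cn\|Du\|_1$ also applies, because $u$ has mean zero on $S$ and $|S|\ge|L_n|/2$. We get
\begin{align}
\|Du\|_1+\|\lambda\|_1+n^{-1}\|u\|_1\le C\sqrt n\,\Sl .
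\label{eq:l1}
\end{align}
In particular, $\Sl>0$. Define
\[
F(y):=\frac1{\kappa d}\Big(\nabla V(y+t)-\int\rho\,\nabla V(\cdot+t)\Big),
\qquad
J:=\frac1n\sum_{x\in S}\ip{F(x/n)}{u(x)}-\sum_{x\in S}\lambda_x .
\]
The directional derivative of $\F_N$ at $X^t$ along $u/n$ is $\kappa dJ/N$. Steps 1--3 show that $J$ is at least a constant times $\Sl$.

\medskip\noindent
\emph{Step 1: a macroscopic stress.} The field $f=-\theta F-\nabla\theta/d$ has mean zero on $\T$, and $\|f\|_\infty\le C\varepsilon$. Put $\psi=\Delta^{-1}f$ and
\[
\tau:=2\sym\nabla\psi-\frac{d-2}{d-1}\nabla^2\Delta^{-1}\dv\psi-\frac{\dv\psi}{d-1}\,I .
\]
Then $\tau$ is smooth, symmetric, and trace-free, and $\dv\tau=f$. Elliptic estimates and the Sobolev embedding give $\|\tau\|_\infty\le C\|\tau\|_{W^{1,2d}}\le C\varepsilon$.

The matrix field $\sigma=\theta I/d+\tau$ has trace $\theta$ and divergence $-\theta F$. By (R1), we can write $\sigma=\frac12\sum_\alpha w_\alpha\alpha\alpha^\top$ with smooth functions $w_\alpha=w_{-\alpha}$, where
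\begin{align}
\sum_\alpha w_\alpha=\theta,\qquad\Big|w_\alpha-\frac1{|\Rt|}\Big|\le C(\varepsilon+M^{-d}).
\label{eq:w}
\end{align}
The derivatives of $w_\alpha$ are bounded uniformly in $t$. Summation by parts over all bonds gives
\[
\sum_{x,\alpha}w_\alpha(x/n)\,e_{x,\alpha}
=\frac1n\sum_{x\in L_n}\theta(x/n)\ip{F(x/n)}{u(x)}+O(n^{-2})\|u\|_1 .
\]
Apply \eqref{eq:avg2} to $\ip{F(x/n)}{u(x)}$, use \eqref{eq:l1}, and substitute $e_{x,\alpha}=s_{x,\alpha}+\lambda_x$. Since $\theta-1_S=1_Z-m$, we obtain
\[
J=\sum_{x,\alpha}w_\alpha(x/n)\,s_{x,\alpha}+\sum_{x\in L_n}\big(1_Z(x)-m(x/n)\big)\lambda_x+O(n^{-1/2})\Sl .
\]
By \eqref{eq:w}, \eqref{eq:avg1}, \eqref{eq:ext}, and \eqref{eq:l1},
\begin{align}
J\ge\frac1{|\Rt|}\sum_{x,\alpha}s_{x,\alpha}+\sum_{z\in Z}(\lambda_z-\bar\lambda_z)-\eta\Sl,
\qquad\eta=C\varepsilon+\frac CM+O(n^{-1/2}).
\label{eq:J1}
\end{align}

\medskip\noindent
\emph{Step 2: the missing bonds.} The bonds missing at a vacancy $z$ are $(z,\alpha)$ and $(z+\alpha,-\alpha)$ for $\alpha\in\Rt$. They contribute
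\[
\sum_\alpha\big(2e_{z,\alpha}-\lambda_z-\lambda_{z+\alpha}\big)
\]
to the sum of $s$. We compare them with the bonds between neighbors of $z$, which are present. By (R2) and $\sum_\alpha\alpha=0$,
\[
\sum_\alpha\sum_{\beta\sim\alpha}e_{z+\alpha,\beta-\alpha}
=\sum_\alpha\Big\langle u(z+\alpha),\sum_{\beta\sim\alpha}(\alpha-\beta)\Big\rangle
=2(d-1)\sum_\alpha e_{z,\alpha}.
\]
Each term on the left is at least $\lambda_{z+\alpha}$. Hence $\sum_\alpha e_{z,\alpha}\ge\sum_\alpha\lambda_{z+\alpha}$, and \eqref{eq:J1} yields
\begin{align}
J\ge\frac1{|\Rt|}\Big(\Sl+\sum_{z\in Z}\sum_\alpha(\lambda_{z+\alpha}-\bar\lambda_z)\Big)-\eta\Sl .
\label{eq:J2}
\end{align}

\medskip\noindent
\emph{Step 3: comparison with the cell means.} We must bound the double sum in \eqref{eq:J2} by $\Sl$ times a constant smaller than one. For each root $\alpha$, there are $2d-1$ roots $\beta$ with $\ip\alpha\beta\ge1$. For each such pair, consider the path
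\[
P=P_{z,\alpha,\beta}:=\{z+\alpha+j\beta:0\le j<M/4\}\subset Q_z\setminus\{z\}.
\]
These paths have no edge in common. Paths in the directions $\beta$ and $-\beta$ lie on opposite sides of the hyperplane $z+\beta^\perp$. Two different paths in the direction $\beta$ lie on different lines, since otherwise some root would have inner product at least $3$ with $\beta$.

Let $\lambda_P$ be the mean of $\lambda$ on $P$. By \eqref{eq:dlambda}, $|\lambda_{z+\alpha}-\lambda_P|$ is at most the sum of $s$ over both orientations of the edges of $P$. Therefore
\begin{align}
\sum_{z,\alpha,\beta}|\lambda_{z+\alpha}-\lambda_{P_{z,\alpha,\beta}}|\le\Sl .
\label{eq:rays}
\end{align}

Next, choose an index $i$ such that the $i$-th coordinate of $\beta$ is nonzero. Take independent uniform points of $P$ and of $Q_z$. Join the first to the second by changing one coordinate at a time, with the $i$-th coordinate last. The points of $P$ have distinct $i$-th coordinates, so an edge not parallel to $\alpha_i$ is used with probability at most $4/M$. An edge parallel to $\alpha_i$ is used with probability at most $M^{1-d}\le1/M$. Consequently
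\[
|\lambda_P-\bar\lambda_z|\le\frac4M\sum_{x\in Q_z}\sum_{j=1}^d|D_j\lambda(x)| .
\]
Average over the $2d-1\ge3$ choices of $\beta$, and use \eqref{eq:rays} and \eqref{eq:ext}. This gives
\[
\sum_{z\in Z}\sum_\alpha|\lambda_{z+\alpha}-\bar\lambda_z|\le\Big(\frac13+\frac CM\Big)\Sl .
\]
Choosing $M$ large, then $\varepsilon$ small, and then $n$ large, we conclude from \eqref{eq:J2} that
\begin{align}
J\ge\frac{\Sl}{2|\Rt|}.
\label{eq:J3}
\end{align}

\medskip\noindent
\emph{Step 4: the nonlinear terms.} For $x\in S$, take a present bond $(x,\alpha)$ attaining $\lambda_x$, and put $b=u(x+\alpha)-u(x)$. After the displacement, the nearest neighbor distance of this particle is at most $\|\alpha+b\|/n$, and
\[
\log\frac{\|\alpha+b\|}{\sqrt2}=\frac12\log\Big(1+2\lambda_x+\frac{\|b\|^2}{2}\Big)\le\lambda_x+\frac{\|b\|^2}{4}.
\]
We expand $V$ to second order and use $n^{-2}\sum_S\|u\|^2\le C\|Du\|_2^2$. With a constant $C'=C'(\Gamma,V,\kappa)$, we obtain
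\[
\frac N{\kappa d}\big(\F_N(X^t+u/n)-\F_N(X^t)\big)\ge J-C'\|Du\|_2^2 .
\]
On present bonds, $0\le s\le Cc_0$. Thus \eqref{eq:korn} with $p=2$ gives $\|Du\|_2^2\le Cc_0\Sl$. By \eqref{eq:J3}, the right-hand side above is positive if $c_0$ is small.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:torus}}
\label{sec:finish}

\begin{proof}
If $X$ is a local minimizer, then $t=0$ is a local minimizer of $N^{-1}\sum_iV(x_i+t)$. Passing to the limit in the first- and second-order conditions gives \eqref{eq:transl}.

Conversely, assume \eqref{eq:transl}. Let $E\subset\R^d$ be the span of the values of $\nabla V$. For a probability measure $\mu$, the function
\[
\Phi_\mu(t):=\int V(x+t)\dd\mu(x)
\]
depends only on the projection of $t$ onto $E$. Integration by parts gives
\[
\int\rho_*\nabla V=0,\qquad\int\rho_*\nabla^2V=\frac1\kappa\int\rho_*\nabla V\,\nabla V^\top,
\]
and the last matrix is positive definite on $E$.

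Fix a small $h>0$ and put $\rho'=(1-h)\rho+h\rho_*$. For some $\delta\in(0,h)$, the origin is the unique minimizer of $\Phi_{\rho'}$ on the closed ball of radius $\delta$ in $E$. If $\mu$ is sufficiently close to $\rho'$, then $\Phi_\mu$ is uniformly close to $\Phi_{\rho'}$. Its minimum on that ball is then attained at a point of norm less than $\delta/2$.

The condition $\|\nabla\rho\|\le\varepsilon\rho$ is preserved by convex combinations and by mollification. We may therefore apply our construction to a smooth density as close to $\rho'$ as we wish. For all large $n$ and all balanced $Z$, we get $t_Z$ with $\|t_Z\|<\delta/2$ such that
\[
\F_N(X^t)\ge\F_N(X^{t_Z})\qquad\text{for }\|t-t_Z\|\le\delta/2 .
\]
Any displacement of $X^{t_Z}$ by at most $c_0/(2n)$ per particle has the form $X^t+u/n$, where $\|t-t_Z\|\le c_0/(2n)$, $\sum_Su=0$, and $\max_S\|u\|\le c_0$. By Proposition~\ref{prop:stable}, it does not decrease the energy. Since $N$ is comparable to $n^d$, this proves (ii).

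There are at least $e^{c_1n^d}$ choices of $Z$ with the same $N$. At most $|L_n|$ of them give translates of any one cloud. This proves (iii).

The constants $c_0$ and $c_1$ do not depend on $h$ or on the mollification. We can thus let $h$ and the mollification parameter tend to zero, with $n\to\infty$ sufficiently fast, to obtain (i). Lemma~\ref{lem:k} gives the result for general $k$.
\end{proof}

\subsection{Proofs about the quadratic potential}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
By Lemma~\ref{lem:k}, we may take $k=1$. Identify $\R^2$ with $\mathbf C$ and write $x_i=\sqrt{2\kappa}\,z_i$. Up to a positive factor and an additive constant, the energy is
\[
\mathcal E(z)=\sum_i\Big(\frac{|z_i|^2}{2}-\log r_i(z)\Big).
\]

\medskip\noindent
\emph{Step 1: the cloud.} For large $n$, put $\varphi=\pi/n$ and $q=\cos\varphi-\sqrt3\sin\varphi$. Then
\begin{align}
|e^{\mathrm i\varphi}-q|=2\sin\varphi,\qquad\log(1/q)=\sqrt3\,\varphi\,(1+o(1)).
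\label{eq:q}
\end{align}
Choose integers $m=m_n\ge2$ with $m\log(1/q)\to\log K$. The cloud $z^*$ consists of the $N=mn$ points
\[
R_je^{\mathrm i(2l+j)\varphi},\qquad R_j=R_0q^{-j},\qquad0\le j<m,\quad0\le l<n,
\]
where $R_0>0$ is determined by
\begin{align}
\sum_{j=0}^{m-1}(1-R_j^2)=0 .
\label{eq:R0}
\end{align}
Then $R_0\to A$, where $A^2=2\log K/(K^2-1)$ for $K>1$ and $A=1$ for $K=1$. The numbers $\log R_j$ are equally spaced, so $\sqrt{2\kappa}\,z^*$ converges to $\mu_K$.

The quotient of two particles is $e^w$ with $w=a\log(1/q)+\mathrm ib\varphi$, where $a,b$ are integers of equal parity and $|b|\le n$. The inequality $|e^w-1|\le2\sin\varphi$ forces $|w|\le(2+o(1))\varphi$. For large $n$, this leaves only $(a,b)=(0,\pm2)$ and $(\pm1,\pm1)$. By \eqref{eq:q}, a particle on ring $j$ is at distance $2R_j\sin\varphi$ from its two neighbors on that ring and, if $j\ge1$, from two particles on ring $j-1$. The two closest particles on ring $j+1$ are at the larger distance $2R_{j+1}\sin\varphi$. Thus a particle has exactly two nearest neighbors if $j=0$ and exactly four if $j\ge1$.

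\medskip\noindent
\emph{Step 2: an equilibrium stress.} Put
\[
\gamma=\frac{\sqrt3\,q}{4\sin\varphi},\qquad b_j=\frac1\gamma\sum_{i<j}(1-R_i^2)\qquad(0\le j\le m).
\]
By \eqref{eq:R0} and the strict monotonicity of $R_j$, we have $b_0=b_m=0$ and $b_j>0$ for $0<j<m$. Since $\gamma\log(1/q)\to3/4$,
\[
\max_jb_j\to\frac43\int_A^1\frac{1-R^2}{R}\dd R=\frac23\big(A^2-\log A^2-1\big).
\]
For $1\le K\le6$ we have $1/10\le A^2\le1$, so this limit is less than $0.94$. Hence $b_j<1$ for large $n$.

A particle $i$ on ring $j$ assigns the weight $\omega_{ii'}=(1-b_j)/2$ to each nearest neighbor $i'$ on its own ring. It assigns $\omega_{ii'}=b_j/2$ to each nearest neighbor on ring $j-1$. These weights are positive and sum to one. We claim that $z^*$ is a critical point of the smooth function
\[
\sum_i\frac{|z_i|^2}2-\sum_{i,i'}\omega_{ii'}\log|z_i-z_{i'}| .
\]
By the dihedral symmetry, it suffices to vary the radii of the rings. The logarithm of the length of an edge between rings $j-1$ and $j$ has derivative
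\[
\frac{q(q-\cos\varphi)}{4\sin^2\varphi}=-\gamma
\]
with respect to $\log R_{j-1}$. By homogeneity, its derivative with respect to $\log R_j$ is $1+\gamma$. The equation for ring $j$ is therefore
\[
R_j^2-(1-b_j)-(1+\gamma)b_j+\gamma b_{j+1}=0,
\]
which holds by the definition of $b_j$.

For a velocity $u$, let $\lambda_i$ be the minimum of $e_{ii'}$ over the nearest neighbors $i'$ of $i$. The claim shows that the directional derivative is
\begin{align}
\mathcal E'(z^*;u)=\sum_i\big(\ip{z_i^*}{u_i}-\lambda_i\big)=\sum_{i,i'}\omega_{ii'}(e_{ii'}-\lambda_i)\ge0 .
\label{eq:ringder}
\end{align}

\medskip\noindent
\emph{Step 3: rigidity.} Suppose that equality holds in \eqref{eq:ringder}. Consecutive particles on a ring are nearest neighbors of each other, so $\lambda_i$ has a common value $\lambda^{(j)}$ on ring $j$. The strip between rings $j-1$ and $j$ is a cycle of $2n$ triangles, which are alternately equilateral and isosceles. Every edge crossing the strip has strain $\lambda^{(j)}$.

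An equilateral triangle has its third side on ring $j$, so its angles do not change to first order. An isosceles triangle has its base on ring $j-1$. Its apex angle $\chi$ therefore changes at the rate $2\tan(\chi/2)(\lambda^{(j-1)}-\lambda^{(j)})$. The differences between the angular velocities of consecutive crossing edges sum to zero around the strip. The $n$ isosceles triangles contribute equally to this sum, so $\lambda^{(j-1)}=\lambda^{(j)}$.

Thus every triangle moves by an infinitesimal similarity. Adjacent triangles share two vertices, so these similarities coincide. Consequently $u$ belongs to the linear space
\[
\mathcal M=\{(a+\zeta z_i^*)_i:a,\zeta\in\mathbf C\}.
\]

\medskip\noindent
\emph{Step 4: local minimality.} By Step 3, $\mathcal E'(z^*;\cdot)$ is positive on the unit sphere of $\mathcal M^\perp$. Clouds $y\in\mathcal M$ near $z^*$ have the same nearest neighbor relation as $z^*$, so $\mathcal E'(y;u)$ is continuous in such $y$ and in $u$. By Taylor's theorem, there is $c>0$, depending on $n$, such that
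\[
\mathcal E(y+u)\ge\mathcal E(y)+c\|u\|
\]
for $y\in\mathcal M$ near $z^*$ and small $u\in\mathcal M^\perp$. Finally, \eqref{eq:R0} and $\sum_iz_i^*=0$ give
\[
\mathcal E(a+\zeta z^*)-\mathcal E(z^*)=\frac N2\big(|a|^2+|\zeta|^2-1-\log|\zeta|^2\big).
\]
This is nonnegative, and it vanishes only if $a=0$ and $|\zeta|=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prepared}]
We use the classical polygon argument of Fejes T\'oth \cite{FT}. Cover the bounded set by a finite grid of squares $Q$ of side $\delta$, and let $N_Q$ be the number of particles in $Q$. Fix $\eta>0$ and put $r_i'=\min\{r_i,\eta\}$. The distances $r_i$ and the number of indices with $r_i>\eta$ are bounded independently of $N$. Replacing $r_i$ with $r_i'$ therefore changes $\U_N$ by $o(1)$.

Take the Voronoi cells of the $N_Q$ particles within the square of side $\delta+\eta$ concentric with $Q$. By Euler's formula, their mean number of sides is at most $6$. The cell of $x_i$ contains a disc of radius $r_i'/2$. If it has $\nu$ sides, its area is thus at least $\nu\tan(\pi/\nu)(r_i')^2/4$. The function $\log(\nu\tan(\pi/\nu))$ is convex and decreasing for $\nu\ge3$. Jensen's inequality, applied to it and to the logarithm of the areas, gives
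\[
\frac1{N_Q}\sum_{x_i\in Q}\log\Big(\frac{\sqrt3}2(r_i')^2\Big)\le\log\frac{(\delta+\eta)^2}{N_Q}.
\]
Summing over the squares, we obtain
\[
\liminf_{N\to\infty}\U_N(X^N)\ge\sum_Q\mu_K(Q)\log\frac{\mu_K(Q)}{(\delta+\eta)^2}+\log\frac{\sqrt3}2 .
\]
Letting $\eta\to0$ and then $\delta\to0$ proves \eqref{eq:liminf}.

For the clouds in Theorem~\ref{thm:ring}, we have $r_i=2\|x_i\|\sin\varphi$. By \eqref{eq:q}, uniformly in $i$,
\[
\frac{\sqrt3}{2}Nr_i^2=(1+o(1))\,2\pi\|x_i\|^2\log K .
\]
Taking logarithms and averaging proves the last assertion.
\end{proof}

\subsection{Proof about the gradient flows}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
We work in a region where $\F_N$ is locally a maximum of finitely many smooth functions. Along a Lipschitz curve there, for almost every $t$, the derivative of $\F_N(X(t))$ equals $\ip{\xi}{\dot X}$ for every $\xi\in\partial\F_N(X(t))$. Thus $\F_N$ does not increase along \eqref{eq:GF}. Along \eqref{eq:AF}, we have
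\[
\frac{\mathrm d}{\mathrm dt}\Big(\F_N(X)+\frac{\|Y-X\|^2}{2Nt^p}\Big)=-\frac{3p\,\|Y-X\|^2}{2Nt^{p+1}}\le0 .
\]
The identity $\frac{\mathrm d}{\mathrm dt}\big(t^p(Y-X)\big)=t^p\dot Y$ shows that $\|Y-X\|/t^p$ is bounded as $t\to0$. Hence both flows satisfy
\begin{align}
\F_N(X(t))\le\F_N(X(0))
\label{eq:descent}
\end{align}
as long as they stay in the region.

In case (a), take one of the crystals $X^0$ from the proof of Theorem~\ref{thm:torus}. Write nearby clouds as $X^a+u/n$ with $\sum_Su=0$. The energy does not depend on $a$, so the components of every subgradient sum to zero, and both flows keep $a$ constant. By Proposition~\ref{prop:stable} and compactness, the energy on $\{\max_S\|u\|=c_0\}$ is at least $\F_N(X^0)+\eta_N$ for some $\eta_N>0$. Define $O_N$ by
\[
\|a\|<1/n,\qquad\max_S\|u\|<c_0,\qquad\F_N<\F_N(X^0)+\eta_N .
\]
By \eqref{eq:descent}, a solution starting in $O_N$ never leaves it. Each particle then stays within $(1+c_0)/n$ of its position in $X^0$, which proves the assertion.

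In case (b), let $\mathcal O$ be the compact set of rotations of the cloud in Theorem~\ref{thm:ring}. For a sufficiently small $\delta_N\in(0,1/N)$, the energy at distance $\delta_N$ from $\mathcal O$ exceeds its value on $\mathcal O$ by at least some $\eta_N>0$. Let $O_N$ consist of the clouds at distance less than $\delta_N$ from $\mathcal O$ whose excess energy is less than $\eta_N$. Again \eqref{eq:descent} shows that solutions cannot leave $O_N$. Since $\mu_K$ is invariant under rotations, the assertion follows.
\end{proof}

\end{document}
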